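# A Short Proof of Convergence for Rule-of-Thumb Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the theorem of Acemoglu, Nedić and Ozdaglar on learning a time-varying state over a social network. Agents average their neighbors' beliefs with private signals, using a common signal weight that is at most every agent's self-weight. The innovations and the observation noise are uncorrelated over time, with each other, and with the initial data, and the noise has bounded variance. We write an agent's error as a sum of orthogonal terms and bound its mean square by the discounted initial error plus the largest discounted noise level. For a constant signal weight and bounded innovation variance, this yields the original finite-time bound. For diminishing, non-summable weights and an innovation variance that vanishes faster than the weights, it yields convergence in mean square and in probability. The proof uses no lemma on recursive inequalities and no connectivity assumption.**

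## I. Introduction

How well can a group follow a changing state of the world when its members only take weighted averages of what they see and hear? Acemoglu, Nedić and Ozdaglar [1] study this question by adding private signals and a drifting state to the averaging model of DeGroot [3]. Their main result, Proposition 2 of [1], has two parts. With persistent innovations of bounded variance, a constant signal weight keeps the mean square error below an explicit bound. With innovations that diminish fast enough, diminishing but non-summable signal weights drive this error to zero. Their Proposition 1 shows that non-summable weights make beliefs asymptotically unbiased.

The argument in [1] is, to our knowledge, the only published proof of the full statement. It first normalizes the update matrix, which is where connectivity is used. It treats the bias by following the largest and the smallest expected errors. It then derives a recursive inequality for the largest mean square error. Both propositions are completed by a lemma on recursive sequences, for whose proof the reader is referred to Polyak [5].

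In this paper, we prove both propositions, with the same constants, without any of these steps. The proof rests on one observation. A past shock enters the mean square error with the *square* of its discount factor. One of the two factors, multiplied by the signal weight, gives a telescoping sum that is at most 1. The other factor is enough to make old shocks negligible. We may therefore bound an average by its largest term, and read both parts of the theorem from the result. In [1], the second factor is discarded when $(1-\alpha(k))^2$ is replaced by $1-\alpha(k)$, and a limit theorem for the resulting recursion is then required.

The individual ingredients are standard. The one-step error equation is Eq. (5) of [1], which also uses orthogonality and convexity. Frongillo, Schoenebeck and Tamuz [4] unroll the covariance recursion of a closely related model to study its steady states. Shahrampour, Rakhlin and Jadbabaie [8] compute the steady-state error for symmetric networks and a constant signal weight. For a fixed state, Biau, Bleakley and Cadre [2] use an expansion into orthogonal terms with signal weights $1/k$, and Popescu and Vaidya [6] use row sums of the unnormalized update matrix, without connectivity. Product weights like ours occur in proofs of lemmas of Polyak's type (see, for example, [7]). Controlling the variance of an average through its largest weight is familiar from Stone's consistency theorem [9]. Our contribution is to combine these ideas into the single bound (5) below. No result from these papers is used in the proofs.

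The paper is organized as follows. Section II describes the model. Section III states the assumptions and proves the results. Section IV concludes.

Regarding notation, $I$ is the identity matrix. Square-integrable random variables $X$ and $Y$ are *orthogonal* when $E[XY]=0$. An empty product equals 1 (or $I$), and an empty sum or maximum equals 0.

## II. Model

There are $m$ agents. At times $k=0,1,\ldots$, a real state $\theta(k)$ receives an *innovation* $\nu(k)$, and agent $i$ observes the state with *observation noise* $\nu_i(k)$:

$$\theta(k+1)=\theta(k)+\nu(k),\qquad s_i(k)=\theta(k)+\nu_i(k).$$

Agent $i$ holds a belief $x_i(k)$ and revises it by the rule

$$x_i(k+1)=x_i(k)+\alpha(k)\big(s_i(k)-x_i(k)\big)+\sum_{j\ne i}a^i_j\big(x_j(k)-x_i(k)\big).\tag{1}$$

The *signal weight* $\alpha(k)$ and the neighbor weights $a^i_j$ are deterministic. We set $a^i_i=1-\sum_{j\ne i}a^i_j$ and write $A$ for the matrix with $(i,j)$ entry $a^i_j$, so that each row of $A$ sums to 1. The *tracking error* is the column vector $e(k)$ with entries $e_i(k)=x_i(k)-\theta(k)$.

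## III. Convergence of Beliefs

We use the following assumptions.

*Assumption 1:* (Weights) *We have $a^i_j\ge0$ and $0<\alpha(k)\le a^i_i$ for all $i,j,k$.*

*Assumption 2:* (Means) *The variables $\theta(0)$ and $x_i(0)$ are integrable, and $E[\nu(k)]=E[\nu_i(k)]=0$ for all $i,k$.*

*Assumption 3:* (Second Moments) *We have:*

(a) *For all $i,k$, the moment $E[\nu^2(k)]$ is finite, and*

$$E[\nu_i^2(k)]\le\sigma_a^2,\quad E[\theta^2(0)]\le\sigma_\theta^2,\quad E[x_i^2(0)]\le\sigma_x^2,\quad E[\theta(0)x_i(0)]=0.$$

(b) *Variables that belong to different groups in the following list are orthogonal: the initial data $\{\theta(0),x_1(0),\ldots,x_m(0)\}$; the innovation $\{\nu(k)\}$, one group for each $k$; and the noise $\{\nu_1(k),\ldots,\nu_m(k)\}$, one group for each $k$.*

All of these hold in the setting of [1]. Two of the conditions are used in the proof there without appearing among its displayed hypotheses: the innovations have finite variance, and the initial data are orthogonal to the shocks. The second follows from the description in [1] of the initial data as independently drawn. We do not need the further assumptions of [1] that the network is strongly connected, that the positive weights are at least some $\eta>0$, and that simultaneous noise is uncorrelated across agents.

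Define the shocks and the discount factors by

$$z_i(t)=\alpha(t)\nu_i(t)-\nu(t),\qquad p(t,k)=\prod_{s=t}^{k-1}(1-\alpha(s))\quad(0\le t\le k).$$

Under Assumption 1 we have $0\le p(t,k)\le1$. Since $1-\alpha\le\exp(-\alpha)$,

$$\sum_{s=0}^\infty\alpha(s)=\infty\quad\Longrightarrow\quad\lim_{k\to\infty}p(t,k)=0\ \text{ for every fixed }t.\tag{2}$$

We first express the tracking error in terms of the shocks.

*Lemma 1:* *Let Assumption 1 hold, and fix $i$ and $k$. There are deterministic nonnegative row vectors $w(0),\ldots,w(k)$, where the entries of $w(t)$ sum to $p(t,k)$, such that*

$$e_i(k)=w(0)\,e(0)+\sum_{t=0}^{k-1}w(t+1)\,z(t).\tag{3}$$

*Proof:* Subtracting $\theta(t+1)=\theta(t)+\nu(t)$ from Eq. (1) at time $t$ gives

$$e(t+1)=(A-\alpha(t)I)\,e(t)+z(t).$$

Iterating this yields Eq. (3), with $w(t)$ the $i$-th row of $(A-\alpha(k-1)I)\cdots(A-\alpha(t)I)$. Each factor $A-\alpha(s)I$ is nonnegative and has all row sums equal to $1-\alpha(s)$. The product is therefore nonnegative and has all row sums equal to $p(t,k)$. ■

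Asymptotic unbiasedness, which is Proposition 1 of [1], follows at once.

*Proposition 1:* *Let Assumptions 1 and 2 hold, and let $\sum_k\alpha(k)=\infty$. Then $E[x_i(k)-\theta(k)]\to0$ for all $i$.*

*Proof:* The shocks have mean zero, so Eq. (3) gives $|E[e_i(k)]|\le p(0,k)\max_j|E[e_j(0)]|$. This tends to 0 by Eq. (2). ■

We now turn to the main theorem. Define the *noise level* at time $t$ and the initial error bound by

$$\gamma(t)=\alpha(t)\sigma_a^2+\frac{E[\nu^2(t)]}{\alpha(t)},\qquad\sigma_0^2=\sigma_x^2+\sigma_\theta^2.\tag{4}$$

Parts (a) and (b) below are the two parts of Proposition 2 of [1].

*Proposition 2:* *Let Assumptions 1 and 3 hold. Then, for all $i$ and $k$,*

$$E[(x_i(k)-\theta(k))^2]\le p(0,k)^2\sigma_0^2+\big(1-p(0,k)\big)\max_{0\le t<k}p(t+1,k)\,\gamma(t).\tag{5}$$

*In particular:*

(a) *(Persistent Innovation) If $\alpha(k)=\alpha$ and $E[\nu^2(k)]\le\sigma_n^2$ for all $k$, then for all $i$ and $k$,*

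$$E[(x_i(k)-\theta(k))^2]\le\frac{\alpha^2\sigma_a^2+\sigma_n^2}{\alpha}+(1-\alpha)^k\left(\sigma_x^2+\sigma_\theta^2-\frac{\alpha^2\sigma_a^2+\sigma_n^2}{\alpha}\right).$$

(b) *(Diminishing Innovation) If $\alpha(k)\to0$, $\sum_k\alpha(k)=\infty$ and $E[\nu^2(k)]/\alpha(k)\to0$, then $x_i(k)-\theta(k)\to0$ in mean square and in probability for all $i$.*

*Proof:* By Assumption 3, the $k+1$ terms on the right of Eq. (3) are orthogonal, and

$$E[e_j^2(0)]\le\sigma_0^2,\qquad E[z_j^2(t)]\le\alpha(t)\gamma(t)\qquad\text{for all }j,t.$$

Adding the second moments of these terms, and bounding each by the triangle inequality in $L^2$, we obtain

$$E[e_i^2(k)]\le p(0,k)^2\sigma_0^2+\sum_{t=0}^{k-1}\big[\alpha(t)\,p(t+1,k)\big]\,p(t+1,k)\,\gamma(t).$$

The numbers in square brackets are nonnegative and equal $p(t+1,k)-p(t,k)$, so they sum to $1-p(0,k)$. This proves Eq. (5).

In part (a), the maximum in Eq. (5) is at most $(\alpha^2\sigma_a^2+\sigma_n^2)/\alpha$, and $p(0,k)^2\le p(0,k)=(1-\alpha)^k$. Substituting gives the stated bound.

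In part (b), we have $\gamma(t)\to0$. Given $\epsilon>0$, only finitely many $t$ satisfy $\gamma(t)>\epsilon$, and for each of them $p(t+1,k)\gamma(t)\to0$ as $k\to\infty$, by Eq. (2). The maximum in Eq. (5) is thus at most $\epsilon$ for all large $k$. Since also $p(0,k)\to0$, we get $E[e_i^2(k)]\to0$. Convergence in probability follows from $\mathrm P\{|e_i(k)|\ge\epsilon\}\le E[e_i^2(k)]/\epsilon^2$. ■

## IV. Conclusions

We derived the mean-square results of [1] from one inequality, obtained by expanding the error into orthogonal terms and bounding an average by its largest term. The network enters only through nonnegativity and row sums. The proofs therefore apply unchanged when $A$ is replaced by deterministic matrices $A(k)$ whose rows sum to 1 and which satisfy Assumption 1 at each time $k$.

The bound (5) also gives convergence rates, a topic that [1] leaves for future work. For example, let Assumptions 1 and 3 hold with $\alpha(t)=1/(t+n)$ for some $n\ge1$, and suppose that $E[\nu^2(t)]\le C\alpha^2(t)$. Then $p(t+1,k)=(t+n)/(k+n-1)$ and $\gamma(t)\le(\sigma_a^2+C)/(t+n)$, so for all $i$ and all $k\ge1$,

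$$E[(x_i(k)-\theta(k))^2]\le\left(\frac{n-1}{k+n-1}\right)^2\sigma_0^2+\frac{\sigma_a^2+C}{k+n-1}.$$

With the second discount factor discarded, the same estimates would give only the order $(\log k)/k$.
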